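# Totally Asynchronous Multi-Agent Optimization Requires Packets of Nearly Full Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents and a cloud computer minimizing a smooth, strongly convex function of $N$ variables, where each agent evaluates one partial derivative. Block-based methods converge linearly under arbitrary delays when the Hessian is diagonally dominant, and we ask what any algorithm must pay to drop that condition. We allow all time-invariant, locally Lipschitz, directionally differentiable first-order update laws, with any finite memory. Suppose the agents use $M$ types of packets, each holding at most $d<N$ real numbers. If convergence is linear from every initial configuration whenever the Hessian stays within $\delta$ of the identity, then $(N-d)\log(\delta\sqrt N)=O(N+\log M)$. Thus, even with $2^N$ packet types, every fixed condition number above one requires $d=(1-o(1))N$, while $d=N$ suffices. Packets of length $N/2$ can handle condition numbers only up to $1+O(N^{-1/2})$, an order that gradient descent already reaches with scalar packets.

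## I. Introduction

Robot teams, sensor networks and power grids often have to optimize over links whose delays cannot be bounded in advance. The totally asynchronous model [2, Chapter 6] describes this situation by leaving the timing of computations and communications arbitrary.

Hale, Nedić and Egerstedt [1] set out to solve general convex problems in this model, with each agent updating and sending only its own variables and a cloud handling centralized work. They use Tikhonov regularization to make the problem strongly convex, and state a primal rate that is geometric in the number of communication cycles. They identify agreement on the cloud's dual variable as the only synchrony needed.

That rate does not follow from strong convexity alone (Example 1). Later papers assume a form of diagonal dominance, for quadratic programs [4], primal-dual methods [5] and momentum methods [6]. The usual justification is that gradient iterations can diverge without it [2], [3]. This leaves open whether a different algorithm could reach the goal of [1], perhaps using auxiliary variables, coded messages, echoes of received values, or a more capable cloud.

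This paper shows that it cannot, within a broad class of algorithms, unless some agent sends almost $N$ numbers in one indivisible packet. Splitting the information among exponentially many shorter packets does not help. Neither does perfect agreement among the processors on every transmitted value. The bound determines the required packet length to first order. For short packets it also determines, up to constant factors, the tolerable deviation of the Hessian from the identity and the regularization needed.

The closest earlier lower bounds concern particular algorithms. Chazan and Miranker [3] characterize the asynchronous convergence of a given linear iteration. Ruozzi and Tatikonda [10] use graph covers to exclude certain message-passing schemes on quadratics that are not walk-summable. Positive results without diagonal dominance use different resources, such as a known bound on the growth of delays [7], randomly selected blocks [8], or full vectors as messages [9]. We know of no earlier impossibility result for this problem that covers general nonlinear update laws with memory.

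Two ideas come from distributed computing. Counting real numbers in messages under a regularity assumption goes back to Abelson [13]. Defeating a protocol with a backlog of plausible messages is familiar from lower bounds for self-stabilization [11], [12]. Those arguments rely on finite state sets. Here the states are real, and the main work is to construct an objective on which the backlog can be regenerated.

Section II states the problem, and Section III gives two convergent algorithms. Section IV reduces a general algorithm to one that commutes with translations. Section V constructs schedules that stall such an algorithm. Section VI constructs the objective and proves the main theorem, and Section VII concludes.

## II. Multi-Agent Optimization with Packets

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $P_V$ for orthogonal projection onto $V$, and $[N]=\{1,\dots,N\}$. Logarithms are natural.

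### A. Problem Statement

For $\delta\in(0,1)$ let
$$\mathcal F_\delta=\Big\{f\in C^\infty(\mathbb R^N):\ \sup_x\|\nabla^2f(x)-I\|<\delta\Big\}.$$
Each $f\in\mathcal F_\delta$ has a unique minimizer $\hat x^f$ and condition number below $(1+\delta)/(1-\delta)$.

**Problem 1.** Find $\hat x^f$ for an unknown $f\in\mathcal F_\delta$, where agent $i\in[N]$ can evaluate $\partial_if$. ◆

The *processors* are the agents and the cloud, which has index $0$. Processor $i$ has a real state vector $s_i$ of any finite dimension, and $s=(s_0,\dots,s_N)$. One coordinate of agent $i$'s state is its decision variable $x_i$.

There are finitely many *packet types*. Type $e$ has a sender $j(e)$ and carries a fixed list $\pi_es$ of coordinates of $s_{j(e)}$. We put $\pi s=(\pi_es)_e$. Packets are addressed to all processors, which are free to ignore them. A processor's *view* $v$ consists of the last packet of each type that it received. The agents together have at most $M\ge1$ types, each of length at most $d\ge1$. The cloud's types are unrestricted in number and length.

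**Assumption 1.** An update of processor $i$ computes
$$y_\ell=Y_{i\ell}(s_i,v,a_1,\dots,a_{\ell-1}),\qquad a_\ell=\partial_if(y_\ell),\qquad \ell=1,\dots,R_i,$$
and replaces $s_i$ by $U_i(s_i,v,a_1,\dots,a_{R_i})$. Here $R_0=0$. The maps $Y_{i\ell}$ and $U_i$ do not depend on $f$, are locally Lipschitz, and have one-sided directional derivatives everywhere. ◊

We call the $y_\ell$ *queries* and the $a_\ell$ *answers*. The assumption admits all compositions of smooth maps, maxima, norms and projections onto polyhedra. The maps may depend on $i$, $N$ and $\delta$.

### B. Runs and Convergence Rates

A *run* starts from a configuration of states, views and finitely many packets in transit. It is a finite sequence of updates, sendings and deliveries, in any order. The run determines when each type is sent, so numbers that must travel together belong in one packet. No packet is lost, and packets from one processor to another arrive in the order sent.

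Following [1, Definition 4], a *cycle* is a stretch of a run in which every processor updates, afterwards sends a packet of each of its types, and has these packets delivered.

**Definition 1.** An algorithm *solves* Problem 1 if there are $C\ge1$ and $q\in(0,1)$ with the following property. For each $f\in\mathcal F_\delta$ there is a state $s^f$, with decision variables $\hat x^f$, such that every run containing $c$ disjoint cycles ends with
$$\|s-s^f\|_\infty\le Cq^cD. \tag{1}$$
Here $D$ is the largest deviation of an entry of the initial configuration from the corresponding entry of $s^f$. ◊

This is the kind of guarantee given by the nested-box analyses in [1], [2], [4], [6]. Because $D$ includes packets in transit, it can be invoked afresh at any moment of a run.

In the *synchronous iteration*, all processors update with view $\pi s$, and then all types are sent and delivered. Each step is a cycle, so (1) makes $s^f$ its unique fixed point.

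**Example 1.** We adapt the classical example in [2, Section 6.3.2]. Let $0<\alpha<1/2$ and
$$f(x)=\tfrac14(x_1+x_2+x_3)^2+\tfrac\alpha2\|x\|^2 .$$
Run projected block gradient descent on $[-1,1]^3$ from $(1,1,1)$. While agent $i$ sees the other variables at $1$, its partial derivative is at least $1/2-\alpha$, so it reaches $-1$ in finitely many steps. Let all agents do this and then exchange values. By symmetry the process repeats forever, completing infinitely many cycles.

This contradicts [1, Lemma 7]. The gap is in [1, Lemma 4], which bounds an induced block-maximum norm by testing only Euclidean unit vectors. △

## III. Two Convergent Algorithms

The following elementary bounds are the benchmarks for the main theorem.

**Proposition 1.** Problem 1 can be solved with $M=N$ (a) using $d=1$ if $\delta\sqrt N<1$, and (b) using $d=N$ for every $\delta<1$.

*Proof:* Since packets arrive in order, every state, view entry and packet in transit at the end of a cycle comes from an update made during that cycle.

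(a) Agent $i$ sets $x_i\leftarrow y_i-\partial_if(y)$, where $y$ is its view with the $i$th entry replaced by $x_i$. The map $y\mapsto y-\nabla f(y)$ is $\delta$-Lipschitz, so the new error is at most $\delta\sqrt N\|y-\hat x^f\|_\infty$. Hence (1) holds with $q=\delta\sqrt N$.

(b) Agent $i$ stores and sends a vector in $\mathbb R^N$. It updates by taking the last vector $y$ received from agent $i-1$ (mod $N$) and subtracting $\frac12\partial_if(y)$ from coordinate $i$. After $c$ cycles, each state results from an initial vector by at least $c$ steps of cyclic coordinate descent. No step increases $f$.

Consider $N$ consecutive steps from $y$, and let $g$ list the partial derivatives used. These steps lower $f$ by at least $\|g\|^2/4$. Also $|\partial_if(y)|\le|g_i|+\|g\|$, so
$$4N\|g\|^2\ge\|\nabla f(y)\|^2\ge2(1-\delta)\big(f(y)-\min f\big).$$
Thus $f-\min f$ shrinks by a factor $1-(1-\delta)/(8N)$ or better every $N$ steps, and strong convexity gives (1). ∎

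## IV. Reduction to Equivariant Algorithms

In this section we magnify an algorithm near a suitable equilibrium. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

### A. Two Analytic Lemmas

The first lemma uses the standard logarithmic cutoff to glue one objective into another.

**Lemma 1.** For each $\tau\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. Let $g,p\in C^1(\mathbb R^N)$ have the same value and gradient at $\eta$. Suppose that away from $\eta$ they are smooth, with Hessians within $\delta'\le1$ of $I$. Then for each $r>0$ there is a function $\tilde g$, smooth away from $\eta$, such that:

- $\tilde g(u)=p(u)$ for $\|u-\eta\|\le\kappa r$, and $\tilde g(u)=g(u)$ for $\|u-\eta\|\ge r$;
- $\|\nabla^2\tilde g-I\|\le\delta'+\tau$ away from $\eta$, and $\|\nabla\tilde g-\nabla g\|\le3r$.

*Proof:* Take $\eta=0$ and $\tilde g=g+\chi(p-g)$, where
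$$\chi(u)=\zeta\Big(2+\frac{\log(\|u\|/r)}{\log(1/\kappa)}\Big),\qquad\chi(0)=1.$$
For small $\kappa$, both $\|u\|\|\nabla\chi\|$ and $\|u\|^2\|\nabla^2\chi\|$ are at most $\tau/5$. Moreover $|p-g|\le\|u\|^2$ and $\|\nabla(p-g)\|\le2\|u\|$. By the product rule, $\nabla^2\tilde g$ is within $\tau$ of $(1-\chi)\nabla^2g+\chi\nabla^2p$, and the gradient changes by at most $2r+\tau r/5$. ∎

Write $\Phi'(z;w)$ for a directional derivative. If $\Phi$ is locally Lipschitz and directionally differentiable, then $\Phi'(z;\cdot)$ is Lipschitz, and
$$\Phi(z+\lambda w+o(\lambda))=\Phi(z)+\lambda\Phi'(z;w)+o(\lambda)\quad\text{as }\lambda\downarrow0. \tag{2}$$
In particular, such maps are closed under composition.

**Lemma 2.** Let $\Phi$ be such a map, and let $z$ be a Lipschitz map on an open ball of $\mathbb R^N$. For almost every $x$, the derivative $z'(x)$ exists and, for all $u,w$,
$$\Phi'(z(x);w+z'(x)u)=\Phi'(z(x);w)+\Phi'(z(x);z'(x)u).$$

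*Proof:* Fix $u,w$ and put $\Delta_\lambda(x)=[\Phi(z(x)+\lambda w)-\Phi(z(x))]/\lambda$. By dominated convergence, $\Delta_\lambda\to\Phi'(z(\cdot);w)$ in $L^1_{\rm loc}$. Translation is continuous in $L^1$, so $\Delta_\lambda(\cdot+\lambda u)$ has the same limit.

By Rademacher's theorem $z$ is differentiable almost everywhere. At such points, (2) gives
$$\Delta_\lambda(x+\lambda u)\to\Phi'(z(x);w+z'(x)u)-\Phi'(z(x);z'(x)u).$$
The two limits agree almost everywhere. Apply this to all rational $u,w$ and use continuity. ∎

### B. The Reduction

**Definition 2.** An algorithm is *equivariant* if its maps are Lipschitz and vanish at the origin, and there is a linear map $A=(A_0,\dots,A_N)$ from $\mathbb R^N$ to the joint states with the following property. Adding $(A_iu,\pi Au)$ to $(s_i,v)$, with the answers held fixed, adds $u$ to each $Y_{i\ell}$ and adds $A_iu$ to $U_i$. Directional differentiability is not required. ◊

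**Lemma 3.** If an algorithm satisfying Assumption 1 solves Problem 1, then so does an equivariant algorithm with the same packet types, with $s^f=A\hat x^f$.

*Proof:* Choose $f_0\in\mathcal F_\delta$ to minimize the number of pairs $(i,\ell)$ whose query at the fixed point equals the minimizer. Call these queries *near* and the others *far*. Put $x_0=\hat x^{f_0}$, and take a closed ball $\Gamma$ about $x_0$ containing no far query. Let $\chi$ be smooth, supported in $\Gamma$, and equal to $1$ near $x_0$. For $x$ in a small open ball $\Omega\subset\Gamma$ about $x_0$, the function
$$f_x(y)=f_0(y)-\chi(y)\,\nabla f_0(x)^T(y-x_0)$$
lies in $\mathcal F_\delta$ and has minimizer $x$. Let $S_x$ be its synchronous iteration and $Q(x)$ its fixed point.

Fix $k$ with $Cq^k\le1/2$. Applying (1) to $S_{x'}$ started at $Q(x)$ gives
$$\|Q(x')-Q(x)\|_\infty\le2\,\|S_{x'}^k(Q(x))-S_x^k(Q(x))\|_\infty .$$
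The map $(x,s)\mapsto S_x^k(s)$ is locally Lipschitz. Taking $x=x_0$ shows that $Q$ is bounded near $x_0$, and the same inequality then shows that it is Lipschitz there.

Shrink $\Omega$ so that $Q$ is Lipschitz and the far queries at $Q(x)$ stay outside $\Gamma$. By the minimality of $f_0$, every near query at $Q(x)$ equals $x$ and is answered by $0$.

Absorb the far queries into the update maps by answering them with the fixed function $\partial_if_0$. The resulting maps still satisfy Assumption 1. With $z_i(x)=(Q_i(x),\pi Q(x),0)$, they obey
$$Y_{i\ell}(z_i(x))=x,\qquad U_i(z_i(x))=Q_i(x).$$
Choose $x^*\in\Omega$ at which Lemma 2 holds for all of them. The new algorithm has the maps $Y_{i\ell}'(z_i(x^*);\cdot)$ and $U_i'(z_i(x^*);\cdot)$. Differentiating the last display and applying Lemma 2 shows that it is equivariant with $A=Q'(x^*)$.

It remains to prove (1) for the new algorithm on any $\phi\in\mathcal F_\delta$. By equivariance we may assume $\hat x^\phi=0$ and $\phi(0)=0$. Use Lemma 1 to glue
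$$y\mapsto f_{x^*}(x^*)+\lambda^2\phi\big((y-x^*)/\lambda\big)$$
into $f_{x^*}$ on a ball about $x^*$ inside $\Gamma$. The radii can be chosen independently of $\lambda$, with the result $f^\lambda$ in $\mathcal F_\delta$. No answer at $Q(x^*)$ has changed, so $Q(x^*)$ is the original algorithm's fixed point for $f^\lambda$.

Take any run of the new algorithm on $\phi$. Execute the same events with the original algorithm on $f^\lambda$, starting from equilibrium plus $\lambda$ times the given initial configuration. We claim that every state and packet equals its equilibrium value, plus $\lambda$ times its value in the given run, plus $o(\lambda)$.

This follows from (2) by induction over the events. Indeed, for small $\lambda$ the far queries stay outside $\Gamma$, and a near query $x^*+\lambda y+o(\lambda)$ receives the answer $\lambda\partial_i\phi(y)+o(\lambda)$. Now divide (1) by $\lambda$ and let $\lambda\downarrow0$. ∎

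## V. Schedules That Prevent Progress

Fix an equivariant algorithm solving Problem 1, as in Lemma 3. Add a packet type carrying $x_1$ alone, and give an empty type to each processor that has none. These packets are ignored, so (1) still holds. The agents now have at most $M+N$ types.

Fix also a bounded set $X\ni0$ and a function $\phi\in\mathcal F_\delta$ with minimizer $0$. Set $\partial_0\phi\equiv0$ and
$$Z_j=\{u:\partial_j\phi(u)=0\},\qquad \phi_\xi(u)=\phi(u)-\nabla\phi(\xi)^Tu .$$
When $\xi\in Z_j$, processor $j$ cannot distinguish $\phi$ from $\phi_\xi$, whose minimizer is $\xi$. We will lead it toward $\xi$ by showing it the packets of a convergent run on $\phi_\xi$. Each of those packets will have been produced earlier by a sender that was being led toward a different point.

### A. Moves and Their Copies

A *move* is a triple $(i,\xi',\xi)$ with $\xi',\xi\in X$ and $\partial_i\phi(\xi')=\partial_i\phi(\xi)$. Its *trajectory* $s(0),s(1),\dots$ is the synchronous iteration on $\phi_\xi$ from
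$$s_i(0)=A_i\xi',\qquad s_j(0)=A_j\xi\quad(j\ne i).$$
By (1), $s(k)\to A\xi$.

At $A\xi$ all queries equal $\xi$, and queries are Lipschitz in the state, uniformly over $\mathcal F_\delta$. Hence (1) gives a constant $L\ge1$, depending only on the algorithm, such that the trajectory stays within $L\|\xi'-\xi\|$ of $A\xi$ and its queries stay within $L\|\xi'-\xi\|$ of $\xi$.

A *copy* of this move is a move $(i,\eta',\eta)$ with $\eta'-\eta=\xi'-\xi$ and
$$\nabla\phi(\eta+u)-\nabla\phi(\eta)=\nabla\phi(\xi+u)-\nabla\phi(\xi)\quad\text{for }\|u\|\le L\|\xi'-\xi\|. \tag{3}$$
By equivariance, the copy has trajectory $s(k)+A(\eta-\xi)$.

**Definition 3.** Every move has *depth* $0$. Recursively:

a. A point is *$t$-accessible* to processor $j$ if it ends a finite chain $0=\xi^0,\xi^1,\dots$ in which all of $(j,\xi^{h-1},\xi^h)$ and $(j,\xi^h,\xi^{h-1})$ are moves of depth $t$.

b. A move $(i,\xi',\xi)$ has *depth* $t+1$ if, for every type $e$, it has a copy $(i,\eta',\eta)$ of depth $t$ such that $\pi_eA\eta=\pi_eA\xi$ and $\eta$ is $t$-accessible to $j(e)$. If $j(e)=i$, then $\eta'$ must also be $t$-accessible to $i$. ◊

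The chains in (a) lie in $Z_j$. By induction, depth $t+1$ implies depth $t$.

### B. From Depth to Cycles

**Lemma 4.** There is $D_0$, depending only on the algorithm and $X$, such that $|\xi_1|\le Cq^cD_0$ whenever a move $(0,\xi',\xi)$ has depth $2c+1$.

*Proof:* Let $\mathcal V_t$ consist of the zero view and all views $\pi s(k)$ on trajectories of moves of depth $t$. Their entries are bounded by some $D_0$ as in the statement.

Fix $t$. For states $a,b$ of processor $j$, write $a\to b$ if finite sequences of updates on $\phi$, using views from $\mathcal V_t$, can take $a$ arbitrarily close to $b$. Updates are continuous, so this relation is transitive.

If a move of depth $t$ ends at $\eta\in Z_j$, then $\partial_j\phi_\eta=\partial_j\phi$. Its trajectory therefore satisfies
$$s_j(0)\to s_j(k)\to A_j\eta\quad\text{for all }k. \tag{4}$$
Applying (4) along a chain shows that $0\to A_j\eta\to0$ whenever $\eta$ is $t$-accessible to $j$.

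Now let $v\in\mathcal V_{t+1}$ and let $e$ be a type. Then
$$j(e)\text{ has a state }b\text{ whose packet of type }e\text{ is }v_e,\text{ with }0\to b\to0. \tag{5}$$
For $v=0$ take $b=0$. Otherwise $v=\pi s(k)$ for a move of depth $t+1$. Let $b$ be the state of $j=j(e)$ at step $k$ of the copy supplied by Definition 3(b). Its packet is $v_e$ because $\pi_eA\eta=\pi_eA\xi$. In that copy, $j$ starts at $A_j\eta$ if $j\neq i$ and at $A_j\eta'$ if $j=i$. Accessibility and (4) now give (5).

We next prove the following claim by induction on $t$.

> For every $\varepsilon>0$ and every nonempty list $v^1,\dots,v^n\in\mathcal V_t$, there is a run on $\phi$ consisting of $t$ *rounds*, with $D\le D_0$, that ends as follows. All states are within $\varepsilon$ of $0$. The packets in transit form $n$ consecutive batches, where batch $h$ has one packet of each type and is within $\varepsilon$ of $v^h$.

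For $t=0$, start with zero states and views and with these batches in transit.

For a list in $\mathcal V_{t+1}$, first plan round $t+1$ as though all states began at $0$ and views in $\mathcal V_t$ were freely available. Every processor updates once with the zero view, which leaves it at $0$. Then, for each $h$ and each $e$ in turn, processor $j(e)$ goes near the state given by (5) for $v^h$, sends type $e$, and returns near $0$.

Choose these finite update sequences from last to first. By continuity, the part already chosen succeeds from a neighborhood of its intended starting state, and (5) lets the preceding sequence end in that neighborhood. This gives a finite plan in which all sent packets and final states have error less than $\varepsilon$.

By continuity again, the plan tolerates errors of some size $\varepsilon'>0$ in its starting states and views. Apply the induction hypothesis to $\varepsilon'$ and the plan's list of views. Then execute the plan, delivering the oldest batch to all processors before each update. This proves the claim.

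In each round every processor updates and then sends all its types, and the next round delivers these packets. Thus $2c$ rounds contain $c$ disjoint cycles. Apply the claim with $t=2c+1$ to the initial view of the given move. In the last round, agent 1 sends a value $x_1$ within $\varepsilon$ of $\xi_1$. Stop the run there, apply (1), and let $\varepsilon\downarrow0$. ∎

## VI. Non-Convergence of the Short-Packet Case

We now construct moves of arbitrary depth inside a fixed set $X$. By Definition 3, we must be able to move a point onto $Z_{j(e)}$ without changing its image under $\pi_eA$. We must also be able to repeat this for any sequence of types without leaving $X$.

### A. A Convex Body with Large Sections

The next lemma is a convex analogue of passing to a subgraph of large minimum degree. We use three standard facts [15].

- The nonempty compact convex subsets of a cube form a compact space in the Hausdorff metric, on which volumes of projections are continuous.
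- The $n$-dimensional volume of parallel $n$-dimensional sections of a convex body is upper semicontinuous, and its $n$th root is concave on the projection of the body (Brunn's theorem).
- A $k$-dimensional orthogonal projection of $[-1,1]^N$ has volume at most $2^k\binom Nk$, by the determinant formula for zonotopes.

**Lemma 5.** Let $\{V_e\}$ be a family of at most $M'$ subspaces of dimension $k\in[N-1]$, and let $\theta=2^{-N}/M'$. There is an origin-symmetric convex body $B\subset[-1,1]^N$ such that
$$\operatorname{vol}_{N-k}\big(B\cap(\xi+V_e^\perp)\big)\ge\theta\quad\text{for every }\xi\in B\text{ and every }e.$$

*Proof:* Among origin-symmetric compact convex subsets of the cube, let $B$ maximize
$$J(B)=\operatorname{vol}_N(B)-\theta\sum_e\operatorname{vol}_k(P_{V_e}B).$$
The cube has $J\ge2^N-2^k>0$, so $B$ has interior.

Fix $e$, and let $g(y)$ be the volume of the section over $y\in P_{V_e}B$. The set $G=\{g\ge\theta\}$ is compact, convex and symmetric. It is nonempty because $J(B)>0$. Replacing $B$ by $B\cap P_{V_e}^{-1}G$ enlarges no projection, and so increases $J$ by at least
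$$\int_{P_{V_e}B\setminus G}(\theta-g).$$
Maximality forces $P_{V_e}B\setminus G$ to be null. This set is relatively open in a convex body, so it is empty. ∎

### B. A Perturbation That Reaches Every Large Section

**Lemma 6.** There is an absolute constant $K_0$ with the following property. Suppose $2\le n\le N$, $0<\theta\le1$ and
$$(\delta\sqrt N)^{(n-1)/2}\ge K_0^N/\theta. \tag{6}$$
Then there is a function $\psi\in C^1(\mathbb R^N)$, positively homogeneous of degree two, such that:

a. away from $0$, it is smooth and $\|\nabla^2\psi\|\le\delta/2$;

b. on every $n$-dimensional compact convex $F\subset[-1,1]^N$ with $\operatorname{vol}_nF\ge\theta$, each $\partial_j\psi$ takes a value $\ge2$ and a value $\le-2$.

*Proof:* Below, $C_1,C_2,C_3\ge1$ are absolute constants. The *direction* of $u\neq0$ is $\omega=u/\|u\|$, and distances on the unit sphere are Euclidean.

*Bumps.* For a unit vector $p$, an index $j$ and $0<\rho\le1/10$, put
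$$\psi_{p,j}(u)=\frac{4\|u\|^2}{\rho\sqrt N}\,\zeta\Big(\frac{\|\omega-p\|}{\rho}\Big)(\omega_j-p_j).$$
As a function of $\omega$, the product of the last two factors has value $O(\rho)$, gradient $O(1)$ and Hessian $O(1/\rho)$, with absolute constants. By the chain rule, $\|\nabla^2\psi_{p,j}\|\le C_1/(\rho^2\sqrt N)$.

Set $\rho^2=2C_1/(\delta\sqrt N)$, so that this bound is $\delta/2$. Then $\rho^{-2}\le\sqrt N$, and (6) gives $\rho\le1/10$ when $K_0$ is large.

Suppose $u\in[-1,1]^N$, $\|u\|\ge\rho\sqrt N$ and $\|\omega-p\|<\rho$. Then $|\omega_j|\le\rho$ and $|p_j|\le2\rho$, so
$$\partial_j\psi_{p,j}(u)=\frac{4\|u\|}{\rho\sqrt N}\big(1-p_j^2+(\omega_j-p_j)^2\big)\ge2. \tag{7}$$

*Random placement.* Take a uniform Poisson process on the sphere, with mean one in each cap of radius $5\rho$. Give its points independent uniform marks $(j,\pm)$. Retain those points that have no other point within distance $4\rho$. Let $\psi$ be the sum of $\pm\psi_{p,j}$ over the retained points $p$, according to their marks. The supports meet only at $0$, so (a) holds.

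Call a direction *good* for a mark if its cap of radius $5\rho$ contains exactly one point, and that point has the mark and lies within $\rho/2$ of the direction. Such a point is retained. By the volumetric covering bound, $21^N$ caps of radius $\rho/2$ cover a cap of radius $5\rho$. A direction is therefore good with probability at least $p_0=21^{-N}/(6N)$. These events are independent for directions that are pairwise more than $10\rho$ apart.

Choose a grid of at most $(9\sqrt N)^N\le\exp(3N^2)$ points that approximates every point of the cube within $\rho^2\sqrt N/8$. Call an $m$-tuple *spread* if its $\binom m2$ midpoints are nonzero and have directions pairwise more than $10\rho$ apart. The probability that some spread grid tuple has no good midpoint direction for some mark is at most
$$2N\exp\Big(3N^2m-p_0\binom m2\Big).$$
This is less than $1$ for $m=C_2^N$, with $C_2$ a large integer. Fix an outcome in which no such failure occurs.

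*Large sets contain spread tuples.* Given $F$, draw $m$ independent uniform points from it. Require all midpoints to have norm at least $\rho\sqrt N$ and directions pairwise more than $11\rho$ apart. These are fewer than $m^4$ requirements.

If two midpoints violate the direction requirement, choose a sampled point that occurs in only one of them and condition on the other sampled points. That midpoint must lie within $11\rho\sqrt N$ of a fixed segment of length $\sqrt N$. The chosen point is thus confined to at most $2/\rho$ balls of radius $24\rho\sqrt N$. A violation of the norm requirement confines a sampled point to one such ball.

An $n$-dimensional ball of radius $r$ has volume at most $(5r/\sqrt n)^n$, and $(N/n)^n\le\exp(N)$. The total failure probability is therefore at most $C_3^N\rho^{n-1}/\theta$. By (6), this is less than $1$ for large $K_0$.

Take a tuple meeting the requirements and round it to the grid. Each midpoint direction changes by at most $\rho/4$, so the rounded tuple is spread. Hence, for each mark, some original midpoint has direction within $3\rho/4$ of a retained point with that mark. This midpoint lies in $F$ by convexity, and (7) proves (b). ∎

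### C. Moves of Arbitrary Depth

Fix a sufficiently large absolute constant $K$, and consider the condition
$$d<N\qquad\text{and}\qquad(N-d)\log(\delta\sqrt N)\ge K(N+\log M). \tag{8}$$

**Proposition 2.** Suppose the algorithm of Section V satisfies (8). There are a bounded set $X$ and a point $\xi^\circ$ with $\xi^\circ_1>0$ such that, for every $T$, some $\phi\in\mathcal F_\delta$ with minimizer $0$ has a move $(0,\xi',\xi^\circ)$ of depth $T$.

*Proof:* Put $n=N-d-2$ and $\theta=2^{-N}/(M+N)$. Since $\log(\delta\sqrt N)\le N$, condition (8) gives $N-d\ge K$ and
$$(n-1)\log(\delta\sqrt N)\ge(K-3)N+K\log M.$$
For large $K$, it follows that $n\ge2$ and (6) holds.

Choose a two-dimensional subspace $W$ that meets the row space of $\pi_eA$ trivially for every agent type $e$. A generic choice works, because these row spaces have dimension at most $d\le N-2$. Let $V_e$ be a $(d+2)$-dimensional subspace containing $W$ and that row space. Take $B$ from Lemma 5 and $\psi$ from Lemma 6.

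Let $\|\cdot\|_B$ be the norm with unit ball $B$. Put $X=2B$, and let $\xi^\circ$ be the boundary point of $B$ on the positive first axis. These choices do not depend on $T$. The function $\phi_*=\frac12\|\cdot\|^2+\psi$ satisfies, for all $j\in[N]$, all agent types $e$ and all $\xi\in B$,
$$\partial_j\phi_*\text{ takes a value}\ge1\text{ and a value}\le-1\text{ on }B\cap(\xi+V_e^\perp). \tag{9}$$

*Step 1: two properties that survive perturbation.* Let $\sigma=(T+2)^{-2}$. Choose $\beta\in(0,\sigma]$ so that vectors of length at most $2\beta/(1-\delta)$ have $B$-norm at most $\sigma$. Call $\phi\in\mathcal F_\delta$ *admissible* if $\nabla\phi(0)=0$ and $\sup\|\nabla\phi-\nabla\phi_*\|<\beta$. There is $\sigma_1>0$ such that every admissible $\phi$ has the following properties.

**(P1)** Each $\eta\in Z_j$ is joined to $0$ by a smooth path in $Z_j$ on which $\|\cdot\|_B\le\|\eta\|_B+\sigma$.

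For $j=0$ use the segment. For an agent, homogeneity of $\nabla\phi_*$ gives $|\partial_j\phi(\lambda\eta)|\le2\beta$ for $\lambda\in[0,1]$. Since $\partial_j^2\phi\ge1-\delta$, a unique correction of coordinate $j$ puts $\lambda\eta$ in $Z_j$. The correction has size at most $2\beta/(1-\delta)$, is smooth in $\lambda$, and vanishes at both ends.

**(P2)** Let $e$ be an agent type, $\nu\in\mathbb R^N$, and $b\in W$ with $\|b-P_W\nu\|\le\sigma_1$. There is $\eta\in Z_{j(e)}$ with
$$\pi_eA\eta=\pi_eA\nu,\qquad P_W\eta=b,\qquad\|\eta\|_B\le\|\nu\|_B+\sigma .$$

By the choice of $W$, the projection $P_W$ maps $\ker(\pi_eA)$ onto $W$. For small $\sigma_1$, this kernel therefore contains $u$ with $\|u\|_B\le\sigma$ and $P_W(\nu+u)=b$. Put $\lambda=\|\nu\|_B+\sigma\ge\beta$. By (9) and homogeneity, $\partial_{j(e)}\phi$ changes sign on the convex set $\lambda B\cap(\nu+u+V_e^\perp)$. Take $\eta$ to be a zero in that set.

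*Step 2: planting copies.* Let $\kappa$ correspond to $\tau=\delta/(2T+4)$ in Lemma 1. Glue $\frac12\|\cdot\|^2$ into $\phi_*$ in a small ball about $0$. This gives an admissible $\phi$, which we modify in stages $t=T,T-1,\dots,0$.

We maintain a finite family of closed *reserved* balls whose squared radii sum to less than $\sigma_1^2/4$. Later stages never alter $\phi$ on these balls. Stage $t$ receives a finite list of *targets* $(j,\eta)$ with $\eta\in Z_j$. Stage $T$ receives only $(0,\xi^\circ)$. For a small $\varepsilon$ specified below, and $r=L\varepsilon/\kappa$, stage $t$ proceeds as follows.

1. Join each target $(j,\eta)$ to $0$ using (P1). Divide the paths into $O(1/\varepsilon)$ steps of length at most $\varepsilon$. Each step, in each direction, defines a *root move* of the corresponding processor $j$. Reserve the ball of radius $r$ about every subdivision point, including the endpoints.

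2. For each root move $(i,\xi',\xi)$, grow a tree of points with root $\xi$ and height $t$. Each non-leaf node $\nu$ has one child $\eta$ for each type $e$. If $j(e)=0$, set $\eta=\nu$. Otherwise obtain $\eta$ from (P2) so that its ball of radius $r$ misses all balls reserved so far, and reserve this ball.

3. In each ball reserved in item 2, use Lemma 1 to glue in $u\mapsto\phi(u-\eta+\xi)$ plus the affine function that matches the value and gradient of $\phi$ at $\eta$. Here $\xi$ is the root of the tree, and $\phi$ is the function at the start of the stage.

4. For each child $\eta$ of type $e$, pass the target $(j(e),\eta)$ to the next stage. If $j(e)=i$, also pass $(i,\eta+\xi'-\xi)$.

The stage reserves $O(1/\varepsilon)$ balls of radius $O(\varepsilon)$, with constants independent of $\varepsilon$. We may therefore take $\varepsilon$ small enough to preserve the bound on the squared radii. We also require that $r$ be smaller than all earlier radii, that $3r<\beta-\sup\|\nabla\phi-\nabla\phi_*\|$, and that vectors of length at most $\varepsilon$ have $B$-norm at most $\sigma$.

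To see that item 2 is possible, project the reserved balls to $W$ and double their radii. The resulting discs have total area less than $\pi\sigma_1^2$. Some $b$ allowed in (P2) lies outside all of them, and the corresponding ball about $\eta$ misses every reserved ball.

The gluings within a stage are disjoint, and stage $0$ has none. The Hessian therefore stays within $\delta/2+(T+1)\tau<\delta$ of $I$. A ball about the origin is reserved in the first stage, so $\phi$ remains admissible.

Gluing preserves the gradient at each center and establishes (3) between each node $\eta$ and its root. In particular $\partial_i\phi(\eta+\xi'-\xi)=\partial_i\phi(\eta)$, so all new targets lie in the required sets $Z_j$. The reserved balls preserve these relations in later stages.

Each stage increases the largest $B$-norm in use by at most $(T+2)\sigma$. Thus all subdivision points, nodes $\eta$ and points $\eta+\xi'-\xi$ lie in $X=2B$.

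*Step 3: depth.* For the final $\phi$, every node $\eta$ defines a copy $(i,\eta+\xi'-\xi,\eta)$ of its root move. Copies of one move are copies of each other. We show by induction on $t$ that the root moves of stage $t$ have depth $t$, and hence that its targets are $t$-accessible.

This is immediate for $t=0$. For $t\ge1$, the targets passed on by stage $t$ are $(t-1)$-accessible, and so $h$-accessible for every $h\le t-1$. Ascend each tree from its leaves. Definition 3(b) shows that the copy at a node of height $h$ has depth $h$, so the root move has depth $t$.

In particular $\xi^\circ$ is $T$-accessible to the cloud, and the last move of its chain is the one required. ∎

### D. The Main Result

**Theorem 1.** There is an absolute constant $K$ with the following property. Suppose an algorithm satisfying Assumption 1 solves Problem 1, and its agents use at most $M$ packet types, each of length at most $d<N$. Then
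$$(N-d)\log(\delta\sqrt N)<K(N+\log M).$$
This holds even if (1) is required only for runs in which each packet reaches all processors at once and all packets arrive in the order sent.

*Proof:* Otherwise (8) holds. Pass to the equivariant algorithm of Lemma 3. Proposition 2 with $T=2c+1$ and Lemma 4 give
$$0<\xi^\circ_1\le Cq^cD_0\quad\text{for every }c.$$
Neither $\xi^\circ$ nor $D_0$ depends on $c$, which is a contradiction. The argument uses only synchronous runs and the runs of Lemma 4, and these have the stated delivery property. ∎

**Corollary 1.** Among algorithms satisfying Assumption 1 with $M\le2^N$, the following hold.

a. For fixed $\delta\in(0,1)$, the least packet length that solves Problem 1 is $N-O(N/\log N)$.

b. With $1\le d\le N/2$, the supremum of the solvable values of $\delta$ is $\Theta(N^{-1/2})$.

c. Suppose $1\le d\le N/2$, and (1) is to hold on $h+\frac\alpha2\|\cdot\|^2$ for all smooth $h$ with $0\preceq\nabla^2h\preceq\Lambda I$. Then
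$$\alpha\ge\tfrac\Lambda2\big(\exp(-4K)\sqrt N-1\big)$$
is necessary, and $\alpha>\frac\Lambda2(\sqrt N-1)$ is sufficient.

*Proof:* For $d<N$, Theorem 1 gives $(N-d)\log(\delta\sqrt N)<2KN$. Together with Proposition 1, this proves (a) and (b). For (c), divide the regularized objectives by $\alpha+\Lambda/2$. The results are exactly the smooth functions whose Hessians are within $\Lambda/(2\alpha+\Lambda)$ of $I$, so the same two results apply. ∎

**Remark 1.** In the runs of Theorem 1, all processors have the same view at every update. Agreement on the cloud's variables, or even on all transmitted variables, is therefore not enough. Part (c) shows that with short packets the worst-case Tikhonov parameter must be of order $\sqrt N$ times the smoothness constant. ◊

**Remark 2.** The theorem concerns exact convergence at a uniform linear rate, from configurations that may include packets in transit. It does not exclude slower convergence, convergence to an approximate minimizer, or protocols that rely on initially empty channels. It also does not cover unbounded counters, with which a synchronizer [14] can simulate synchronous gradient descent. The constant $K$ given by the proof is large and has not been optimized. ◊

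## VII. Conclusion

A lower bound on packet length was proved for totally asynchronous first-order optimization with general piecewise smooth update laws, arbitrary finite memory and a cloud. At any fixed condition number above one, linear convergence requires $(1-o(1))N$ numbers to travel together, unless the number of packet types is superexponential, and $N$ numbers are enough. With packets of at most half that length, no such algorithm improves the range of Hessian deviations tolerated by block gradient descent by more than a constant factor.
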